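# A sharp comparison of semi-proximal ADMMs for 2-block separable convex programs and an application to DNNSDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We examine the common rule that the proximal terms of the two-block ADMM should be as small as possible. Two exact ADMMs with positive semidefinite proximal terms and step-sizes in $(0,\frac{\sqrt5+1}{2})$ are applied to the same convex problem. They are compared through the numbers $N$ and $N'$ of iterations needed to halve the distance to the KKT set from the worst starting point. Each method induces a quadratic form on the kernel of the constraint operator. If the two forms are proportional, we prove that $N=O(N')$ uniformly over all objectives with a KKT point. Otherwise $N=O(N'^2)$. When the ranges of the two blocks share at least four dimensions, we show that this square is attained for every nonproportional pair, and we determine its best asymptotic coefficient up to a factor depending only on the step-sizes. In particular, decreasing a proximal term can square the number of iterations. The same happens to the local halving time on doubly nonnegative semidefinite programs (DNNSDPs) of order three, with shifted entrywise bounds, Slater points and a unique strictly complementary solution.

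## 1 Introduction

Let $\mathbb X,\mathbb Y,\mathbb Z$ be Euclidean spaces, let $f$ and $g$ be closed proper convex functions on $\mathbb X$ and $\mathbb Y$, and let $\mathcal A:\mathbb Z\to\mathbb X$ and $\mathcal B:\mathbb Z\to\mathbb Y$ be linear. For $c\in\mathbb Z$, consider
$$\min_{x,y}\ \{f(x)+g(y)\ :\ \mathcal A^*x+\mathcal B^*y=c\}.\tag{1}$$
With $h(x,y)=\mathcal A^*x+\mathcal B^*y-c$ and $L_\sigma=f+g+\langle z,h\rangle+\frac\sigma2\|h\|^2$, the proximal ADMM is
$$\begin{cases}
x^{k}=\arg\min_x\ L_\sigma(x,y^{k-1},z^{k-1})+\frac12\|x-x^{k-1}\|_{\mathcal P_f}^2,\\
y^{k}=\arg\min_y\ L_\sigma(x^{k},y,z^{k-1})+\frac12\|y-y^{k-1}\|_{\mathcal P_g}^2,\\
z^{k}=z^{k-1}+\tau\sigma h(x^k,y^k).
\end{cases}\tag{2}$$

The usual advice is to take $\mathcal P_f$ and $\mathcal P_g$ as small as the subproblems allow [11, 18]. It has led from positive definite terms to semidefinite [8] and indefinite ones [15, 17, 19]. Shen and Pan [17] design their inexact method on this basis, and they read their DNNSDP experiments as showing that small proximal terms are decisive for performance. We ask how much of this rule can be proved.

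The standard rate estimates [7, 10, 12], and the parameter choices that optimize such estimates [9], do not answer this question. A better upper bound for one method does not make it faster than another on a given problem. The closest results concern error bounds. An error bound with modulus $\kappa$ gives a halving time $O(\kappa^2)$ [10], and linear convergence in turn forces an error bound [16]. One therefore expects the halving times of two methods to satisfy $N=O(N'^2)$. This reasoning does not tell whether the square is ever attained, or for which pairs. A gap between $\kappa^2$ and $\kappa$ is known for restarting on linear programs [2], but restarting leaves the family (2).

In this paper we settle the comparison for exact iterations with $\mathcal P_f,\mathcal P_g\succeq0$ and $\tau\in(0,\frac{\sqrt5+1}2)$. The answer depends on the form
$$\|x\|^2_{\mathcal P_f}+\|y\|^2_{\mathcal P_g}+\sigma\|\mathcal B^*y\|^2\quad\text{on}\quad\{\mathcal A^*x+\mathcal B^*y=0\}.$$
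Let $a$ and $\bar a$ be the least and greatest ratios of the form of the primed method to that of the unprimed one, and put $\delta=1-a/\bar a$. For every problem with a KKT point we prove
$$N\ \le\ C\,\frac{\tau'\sigma'}{\tau\sigma}\,\frac{\delta^2}{a}\,N'^2+C_1N'.\tag{3}$$
Here $C$ depends only on $\tau,\tau'$, and $C_1$ is independent of $f,g,c$. If $\delta>0$ and $\dim(\operatorname{Range}\mathcal A^*\cap\operatorname{Range}\mathcal B^*)\ge4$, we construct quadratic programs with $N'\to\infty$ that attain the first term, up to a factor depending only on $\tau,\tau'$.

Under this dimension condition, the comparison exponent is thus $1$ for proportional forms and $2$ for all other pairs, whichever proximal term is smaller. We also obtain that changing the penalty of the classical ADMM by a factor $t\ge1$ changes its halving time by a factor $O(t)$ on each convex problem. We know of no earlier problem-by-problem comparison of this kind.

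Our upper bound rescales a slow run of one method, with separate factors for the primal variable, the multiplier and time, and shows that the other method follows it. Comparing two discretizations by monotonicity goes back to Crandall and Liggett [6], and measuring the defect of a trajectory by a Fenchel gap goes back to Brezis and Ekeland [5]. Our lower bound starts from the slow rotation of Douglas–Rachford splitting between nearly parallel subspaces [3]. A proximal term couples this rotation to a damped variable, as in the indirect damping of mechanical systems [1]. Slow regimes of first-order methods for conic programs are also studied in [13].

Section 2 fixes the notation, and Section 3 collects properties of the iterates. The upper and lower bounds are proved in Section 4. Section 5 treats Algorithm 5.1 of [17] for DNNSDPs, and Section 6 concludes.

## 2 Notations and assumption

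Write $u=(x,y)$, $w=(u,z)$, $F(u)=f(x)+g(y)$ and $\mathcal Ku=\mathcal A^*x+\mathcal B^*y$. The following assumption is made throughout.

**Assumption 2.1.** The set $W^*=U^*\times Z^*$ of KKT points of (1) is nonempty. Every parameter set $\pi=(\sigma,\tau,\mathcal P_f,\mathcal P_g)$ satisfies
$$\sigma>0,\quad 0<\tau<\tfrac{\sqrt5+1}2,\quad \mathcal P_f,\mathcal P_g\succeq0,\quad \mathcal P_f+\sigma\mathcal{AA}^*\succ0,\quad \mathcal P_g+\sigma\mathcal{BB}^*\succ0.$$

A *run* of $\pi$ is a sequence generated by (2) from an arbitrary point $w^0$. Every run converges to a KKT point [8, Theorem B.1]. Set
$$s=\tau\sigma,\qquad \mathcal Q=\operatorname{Diag}(\mathcal P_f,\ \mathcal P_g+\sigma\mathcal{BB}^*),\qquad \|w\|_\pi^2=\|u\|^2_{\mathcal Q}+s^{-1}\|z\|^2 .$$
Let $\langle\cdot,\cdot\rangle_\pi$ be the corresponding semi-inner product, and let $d_\pi(w)=\min_{w^*\in W^*}\|w-w^*\|_\pi$. The minimum is attained because $\mathcal Q$ is positive definite on $\ker\mathcal K$.

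For $r>0$, the *halving time* $N_\pi(r)$ is the least integer $n\ge1$ such that every run with $d_\pi(w^0)=r$ satisfies $d_\pi(w^k)\le r/2$ for all $k\ge n$. It is $\infty$ if no such $n$ exists. The global and local halving times are
$$N_\pi=\sup_{r>0}N_\pi(r),\qquad N_\pi^{\rm loc}=\limsup_{r\downarrow0}N_\pi(r).$$
We prove the upper bound at each scale $r$, so it also has content when these two numbers are infinite.

Primes mark the objects belonging to a second parameter set $\pi'$. The letter $C$ denotes positive constants that depend only on $\tau,\tau'$ and may change from line to line.

To *center* at $w^*\in W^*$ means to translate $w^*$ to the origin and to replace $F$ by $F(u^*+\cdot)-F(u^*)+\langle z^*,\mathcal K\,\cdot\rangle$. Runs are translated accordingly. After centering,
$$c=0,\qquad U^*\subset\ker\mathcal K,\qquad F\ge F(0)=0,\qquad F^*\ge F^*(0)=0,\tag{4}$$
where $F^*$ is the conjugate of $F$.

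## 3 Properties of the proximal ADMMs

For a run, write $\Delta^k=w^k-w^{k-1}=(\Delta u^k,\Delta z^k)$ and $h^k=h(x^k,y^k)$. We use the auxiliary multiplier of He and Yuan [12]:
$$\zeta^k=z^{k-1}+\sigma(h^k-\mathcal B^*\Delta y^k),\qquad \widetilde w^k=(u^k,\zeta^k).$$
Then $\|\widetilde w^k-w^k\|_\pi\le C\|\Delta^k\|_\pi$. After centering, (2) becomes
$$v^k:=-\mathcal Q\Delta u^k-\mathcal K^*\zeta^k\in\partial F(u^k),\qquad \Delta z^k=s\mathcal Ku^k.\tag{5}$$
Define $\eta_k=\langle u^k,v^k\rangle=F(u^k)+F^*(v^k)\ge0$ and
$$R_k=\langle\Delta^k,\,2\widetilde w^k-w^k-w^{k-1}\rangle_\pi=\|\Delta u^k\|^2_{\mathcal Q}+(2-\tau)\sigma\|h^k\|^2-2\sigma\langle h^k,\mathcal B^*\Delta y^k\rangle .$$
The number $R_k$ does not depend on the center, and $|R_k|\le C\|\Delta^k\|_\pi^2$. The first lemma is the usual energy estimate [8, 17], in the form that we need.

**Lemma 3.1.** *For every run, every center and all $k\ge1$,*
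$$\|w^k\|_\pi^2+2\eta_k+R_k=\|w^{k-1}\|_\pi^2,\qquad \|\Delta^k\|^2_\pi+R_k\ge\tfrac12\|\Delta^k\|^2_\pi.\tag{6}$$
*There are numbers $0\le\mu_k\le C\|\Delta^k\|_\pi^2$, independent of the center, such that*
$$R_k\ge C^{-1}\|\Delta^k\|^2_\pi+\mu_k-\mu_{k-1}\qquad(k\ge2).\tag{7}$$
*Moreover, $\|w^k\|_\pi\le C\|w^0\|_\pi$, and $V_k:=d_\pi(w^k)^2+\mu_k$ satisfies*
$$V_1\le Cd_\pi(w^0)^2,\qquad V_k+C^{-1}\|\Delta^k\|_\pi^2\le V_{k-1}\quad(k\ge2).\tag{8}$$

**Proof:** By (5), $\eta_k=-\langle\Delta^k,\widetilde w^k\rangle_\pi$, which gives the identity in (6). Since $\sigma\|\mathcal B^*\Delta y^k\|^2\le\|\Delta u^k\|_{\mathcal Q}^2$ and $\tau<2$,
$$\|\Delta^k\|^2_\pi+R_k\ge\|\Delta u^k\|_{\mathcal Q}^2+\sigma\|h^k\|^2\ge\tfrac12\|\Delta^k\|_\pi^2 .$$

The monotonicity of $\partial g$ at $y^k$ and $y^{k-1}$ gives
$$-2\sigma\langle h^k,\mathcal B^*\Delta y^k\rangle\ge2(\tau-1)\sigma\langle h^{k-1},\mathcal B^*\Delta y^k\rangle+\|\Delta y^k\|^2_{\mathcal P_g}-\|\Delta y^{k-1}\|^2_{\mathcal P_g}.$$
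As $(\tau-1)^2<2-\tau$, we can fix $t$ with $(\tau-1)^2/(2-\tau)<t<1$. The first term on the right is at least $-t\|\Delta u^k\|^2_{\mathcal Q}-t^{-1}(\tau-1)^2\sigma\|h^{k-1}\|^2$. This proves (7) with
$$\mu_k=t^{-1}(\tau-1)^2\sigma\|h^k\|^2+\|\Delta y^k\|_{\mathcal P_g}^2.$$

By (6), $\frac12\|\Delta^1\|_\pi^2\le-2\langle w^0,\Delta^1\rangle_\pi$, so $\|\Delta^1\|_\pi\le4\|w^0\|_\pi$. By (6) and (7), $\|w^k\|_\pi^2+\mu_k$ decreases by at least $C^{-1}\|\Delta^k\|^2_\pi$ at each step $k\ge2$. This bounds $\|w^k\|_\pi$. Minimizing over the center gives (8). $\Box$

The next lemma relates two runs. It allows a point and its subgradient to be scaled by different factors, and for this it uses convexity rather than mere monotonicity.

**Lemma 3.2.** *Center a run of $\pi$ and a run of $\pi'$ at the same KKT point. For $\alpha,\beta\in[0,1]$ and $j,k\ge1$, put $\xi=(\xi_u,\xi_z)=\widetilde w'^j-(\alpha u^k,\beta\zeta^k)$. Then*
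$$\langle\Delta'^j,\xi\rangle_{\pi'}\le\eta_k+\beta\langle\mathcal Q\Delta u^k,\xi_u\rangle+\frac\alpha s\langle\Delta z^k,\xi_z\rangle .\tag{9}$$

**Proof:** We drop the indices. We have $\langle u',v'\rangle=F(u')+F^*(v')$ and $\langle u,v\rangle\ge0$. The Fenchel–Young inequality and (4) therefore give
$$\langle v'-\beta v,\,u'-\alpha u\rangle\ge-F(\alpha u)-F^*(\beta v)\ge-F(u)-F^*(v)=-\eta.$$
Substitute (5) for both runs, and use $\mathcal K\xi_u=\Delta z'/s'-\alpha\Delta z/s$. $\Box$

To handle nonunique solutions, define after centering
$$\varphi(w)=\|w\|_\pi^2-d_\pi(w)^2=\max_{w^*\in W^*}\big(2\langle w,w^*\rangle_\pi-\|w^*\|_\pi^2\big).$$
Since $W^*$ is a product, $\varphi(w)=\varphi_1(u)+\varphi_2(z)$. Both summands are convex and nonnegative, and they vanish at zero.

**Lemma 3.3.** *Let $\ell\ge1$ and $n\le N_\pi(r)$ be integers, with $n/\ell$ larger than a suitable constant depending on $\tau$. Then some run has consecutive iterates, renumbered $w^{-1},w^0,\dots,w^\ell$, with the following properties after centering at the KKT point nearest to $w^0$. The number $r_0=\|w^0\|_\pi$ lies in $[r/3,Cr]$, $\varphi(w^0)=0$, and*
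$$\sum_{k=0}^\ell\big(\|\Delta^k\|_\pi^2+\eta_k\big)+\max_{0\le k\le\ell}\Big(\varphi(w^k)+\big|\|w^k\|_\pi^2-r_0^2\big|\Big)\le Cr_0^2\,\frac\ell n.\tag{10}$$

**Proof:** Some run starts at distance $r$ and is at distance greater than $r/2$ at an index at least $n-1$. By (8), $r^2/4\le V_k\le Cr^2$ for $1\le k\le n-1$. Put $\epsilon=r^2\ell/n$. On some $\ell+1$ consecutive steps in this range, $V_k$ drops by at most $C\epsilon$. Renumber so that $V_{-1}-V_\ell\le C\epsilon$.

By (8), $\sum_{k=0}^\ell\|\Delta^k\|_\pi^2\le C\epsilon$. Hence $\mu_k\le C\epsilon$ and $|d_\pi(w^k)^2-r_0^2|\le C\epsilon$ for $0\le k\le\ell$. Also $d_\pi(w^{-1})^2\le r_0^2+C\epsilon$, and $r/3\le r_0\le Cr$ when $n/\ell$ is large. Summing (6) and (7) gives
$$r_0^2-C\epsilon\le d_\pi(w^k)^2\le\|w^k\|^2_\pi\le r_0^2+\mu_0-2\sum_{i=1}^k\eta_i .$$
This bounds every term of (10) except $\eta_0$.

The choice of center gives $\langle w^0,w^*\rangle_\pi\le0$ on $W^*$, and so $d_\pi(w^{-1})^2\ge r_0^2-2\langle w^0,\Delta^0\rangle_\pi$. By (6),
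$$2\eta_0+R_0=-2\langle w^0,\Delta^0\rangle_\pi+\|\Delta^0\|_\pi^2\le C\epsilon.$$
Since $|R_0|\le C\epsilon$, the proof is complete. $\Box$

## 4 Comparison analysis of the proximal ADMMs

Let $\mathbb U$ be either $\ker\mathcal K$ or the whole space $\mathbb X\times\mathbb Y$. Suppose that $a>0$ and $\delta\in[0,1]$ satisfy
$$(1-\delta)\|u\|^2_{\mathcal Q'}\le a\|u\|^2_{\mathcal Q}\le\|u\|^2_{\mathcal Q'}\qquad\forall u\in\mathbb U.\tag{11}$$
For $\mathbb U=\ker\mathcal K\neq\{0\}$, this holds with the numbers $a$ and $\delta<1$ of the introduction. If the kernel is trivial, we take $a=1$ and $\delta=0$. Put
$$b=\frac s{s'},\qquad\gamma=\frac1{\sqrt{ab}},\qquad m=\sqrt{\min(a,b)},\qquad\chi=\max(1,a^{-1})\max(1,b^{-1}).$$
Note that $\chi\ge\max(1,\gamma^2,m^{-2})$.

### 4.1 The upper bound

**Theorem 4.1.** *Suppose that Assumption 2.1 and (11) hold. For $r>0$, let*
$$T=\sup\big\{N_{\pi'}(r')\ :\ mr/6\le r'\le Cmr/\sqrt{1-\delta}\,\big\},$$
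*where $C$ is the constant of Lemma 3.3, and $r'$ has no upper restriction if $\delta=1$. Then*
$$N_\pi(r)\le C\big(\delta^2\gamma^2T^2+\Gamma^2\chi T\big).\tag{12}$$
*If $\mathbb U=\mathbb X\times\mathbb Y$, the constant $\Gamma\ge1$ depends only on $\tau,\tau'$. If $\mathbb U=\ker\mathcal K$, it depends only on $\mathcal A,\mathcal B,\pi,\pi',a$. In particular, (3) holds for the global and for the local halving times.*

**Proof:** Assume $T<\infty$. For a positive integer $n\le N_\pi(r)$, set
$$\rho^2=(\delta^2\gamma^2T^2+\Gamma^2\chi T)/n,$$
where $\Gamma$ is fixed in Step 2. It suffices to reach a contradiction when $\rho$ is smaller than a constant depending only on $\tau,\tau'$.

*Step 1: a reference curve.* We distinguish two cases.

- Case I, $\delta\le\frac12$: put $\ell=\lceil\gamma T\rceil$ and $\iota(t)=\gamma t$.
- Case II, $\delta>\frac12$: put $\ell=1$ and $\iota(t)=0$.

In both cases $\ell\le2\chi T$, so $\Gamma^2\ell/n\le2\rho^2$. Take the run and the center given by Lemma 3.3. Let $p^k$ be the $\mathcal Q$-orthogonal projection of $u^k$ onto $\mathbb U$, with $p^k=u^k$ if $\mathbb U$ is the whole space. Extend $w^k$ and $p^k$ to real times by linear interpolation.

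The numbers $\alpha=m/\sqrt a$ and $\beta=m/\sqrt b$ lie in $(0,1]$ and satisfy
$$a\alpha\gamma=\beta,\qquad b\beta\gamma=\alpha .\tag{13}$$
Define
$$\overline w(t)=\big(\alpha p(\iota(t)),\ \beta z(\iota(t))\big),\qquad0\le t\le T.$$
Start a run of $\pi'$ at $\overline w(0)$, interpolate it linearly, and put $e(t)=w'(t)-\overline w(t)$. At time $t$ we write
$$j=\lceil t\rceil,\qquad k=\lceil\iota(t)\rceil,\qquad \nu(t)=m(1+\gamma)\|\Delta^k\|_\pi.$$

From (10),
$$\int_0^T\big(\|\Delta^k\|_\pi^2+\eta_k\big)dt\le Cr_0^2\frac Tn,\qquad\varphi\big(w(\iota(t))\big)\le Cr_0^2\frac{\gamma T}n.\tag{14}$$
Indeed, in Case I with $\gamma T\ge1$ we use $\ell\le2\gamma T$ and the convexity of $\varphi$. Otherwise $\ell=1$, the integrand is at most $Cr_0^2/n$, and $\varphi(w(\iota))\le\iota\,\varphi(w^1)$. With $\varrho=mr_0\rho$, (14) and the Cauchy–Schwarz inequality yield
$$\int_0^T\eta_k\,dt\le C\varrho^2,\qquad\Gamma^2\int_0^T\nu^2dt\le C\varrho^2,\qquad\delta m\gamma\int_0^T\|\Delta^k\|_\pi dt\le C\varrho.\tag{15}$$

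*Step 2: a differential inequality.* Let $\xi$ be as in Lemma 3.2. Let $\psi$ be the $\mathcal Q'$-orthogonal projection of $\xi_u$ onto $\mathbb U$, with $\psi=\xi_u$ in the whole-space case.

In the kernel case, $u^k-p^k$ is a fixed linear function of $\mathcal Ku^k=\Delta z^k/s$. Likewise, $\xi_u-\psi$ is a fixed linear function of $\mathcal K\xi_u=\Delta z'^j/s'-\alpha\Delta z^k/s$. In the whole-space case both differences vanish. They are the only reason why $\Gamma$ may depend on more than $\tau,\tau'$. We enlarge $\Gamma$ finitely many times in this step.

In Case I we have $\mathcal Q'\preceq2a\mathcal Q$ on $\mathbb U$, and in Case II the curve $\overline w$ is constant with $\iota=k=0$. Together with $\|\Delta p^k\|_{\mathcal Q}\le\|\Delta u^k\|_{\mathcal Q}$, this gives
$$\|\dot{\overline w}\|_{\pi'}\le2\nu,\qquad\|(\alpha u^k,\beta\zeta^k)-\overline w\|_{\pi'}\le\Gamma\nu,\qquad\|w^k-(p,z)(\iota)\|_\pi\le\Gamma\|\Delta^k\|_\pi.\tag{16}$$

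By (9), $\langle\dot e,\xi\rangle_{\pi'}\le\eta_k+\Psi$, where
$$\Psi=\beta\langle\mathcal Q\Delta u^k,\xi_u\rangle+\frac\alpha s\langle\Delta z^k,\xi_z\rangle-\langle\dot{\overline w},\xi\rangle_{\pi'}.$$
Replacing $\xi_u$ by $\psi$ changes $\Psi$ by at most $\Gamma\nu(\|\Delta'^j\|_{\pi'}+\nu)$. Call the resulting expression $\Psi_0$.

In Case I, the multiplier terms cancel by (13), and
$$\Psi_0=\alpha\gamma\langle(a\mathcal Q-\mathcal Q')\Delta p^k,\psi\rangle.$$
Since $0\preceq\mathcal Q'-a\mathcal Q\preceq\delta\mathcal Q'$ on $\mathbb U$, we get $|\Psi_0|\le\sqrt2\,\delta m\gamma\|\Delta^k\|_\pi\|\xi\|_{\pi'}$.

In Case II, the right inequality in (11) and the identities $\beta/\sqrt a=\alpha/\sqrt b=m\gamma$ give $|\Psi_0|\le m\gamma\|\Delta^k\|_\pi\|\xi\|_{\pi'}$. Thus in both cases
$$|\Psi_0|\le2\delta m\gamma\|\Delta^k\|_\pi\|\xi\|_{\pi'}.$$

Now insert
$$\xi=e+\big(\widetilde w'^j-w'(t)\big)-\big((\alpha u^k,\beta\zeta^k)-\overline w\big).$$
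Using (16) and $\|\widetilde w'^j-w'(t)\|_{\pi'}\le C\|\Delta'^j\|_{\pi'}$, we obtain for almost every $t$
$$\frac12\frac d{dt}\|e\|_{\pi'}^2+\langle\Delta'^j,\widetilde w'^j-w'(t)\rangle_{\pi'}\le\eta_k+2\delta m\gamma\|\Delta^k\|_\pi\|e\|_{\pi'}+\Gamma\nu\big(\|\Delta'^j\|_{\pi'}+\nu\big).\tag{17}$$

*Step 3: the second run follows the curve.* The integral over $[j-1,j]$ of the second term in (17) is $R'_j/2$. For $1\le i\le T$, set
$$Y_i=\max_{j\le i}\|e(j)\|_{\pi'}^2+\sum_{j=1}^i\|\Delta'^j\|^2_{\pi'}.$$
By (15) and (16), $\overline w$ moves by at most $C\varrho$ in unit time. Hence $\|e(t)\|_{\pi'}\le C(\sqrt{Y_i}+\varrho)$ for $t\le i$. Integrating (17) and using (15) gives
$$\|e(i)\|^2_{\pi'}+\sum_{j=1}^iR'_j\le C\big(\varrho^2+\varrho\sqrt{Y_i}\big).\tag{18}$$

Take $i=1$ first. Since $\|e(1)-\Delta'^1\|_{\pi'}\le C\varrho$, the inequality in (6) and (18) imply $\|\Delta'^1\|_{\pi'}\le C\varrho$. Then (7) gives
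$$\sum_{j=1}^iR_j'\ge C^{-1}\sum_{j=1}^i\|\Delta'^j\|_{\pi'}^2-C\varrho^2.$$
Substituting in (18), we find $Y_T\le C(\varrho^2+\varrho\sqrt{Y_T})$. Therefore
$$\|e(T)\|_{\pi'}\le C\varrho.\tag{19}$$

*Step 4: the curve stays away from $W^*$.* Write $(p,z)$ for $(p,z)(\iota(t))$. Since $U^*\subset\mathbb U$, we have $\varphi(p,z)=\varphi(w(\iota(t)))$. By (11), the convexity of $\varphi_1,\varphi_2$ and (13),
$$\begin{aligned}
d_{\pi'}(\overline w(t))^2&\ge m^2\|(p,z)\|_\pi^2-a\varphi_1(\alpha p)-b\varphi_2(\beta z)\\
&\ge m^2\|(p,z)\|_\pi^2-\gamma^{-1}\varphi(p,z).
\end{aligned}$$
By (10) and (16), $\|(p,z)\|_\pi\ge r_0(1-C\rho)$. By (14), $\gamma^{-1}\varphi(p,z)\le C\varrho^2$. Hence, for small $\rho$,
$$d_{\pi'}(\overline w(t))\ge mr_0(1-C\rho)\quad(0\le t\le T),\qquad d_{\pi'}(w'^0)\le\frac{mr_0}{\sqrt{1-\delta}},\tag{20}$$
where the second inequality follows from (11). So $d_{\pi'}(w'^0)$ lies in the interval defining $T$.

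In Case I, (19) and (20) give $d_{\pi'}(w'^T)\ge mr_0(1-C\rho)$ and $d_{\pi'}(w'^0)\le\sqrt2\,mr_0$. In Case II, $\overline w(T)=w'^0$, so they give $d_{\pi'}(w'^T)\ge(1-C\rho)d_{\pi'}(w'^0)$. For small $\rho$, either conclusion contradicts the definition of $T$. $\Box$

**Remark 4.1.** The whole-space case has the following consequences, with constants depending only on the step-sizes.

(a) Let $\sigma,\tau$ be common to both methods, and let $\mathcal P_f\preceq\mathcal P'_f$ and $\mathcal P_g\preceq\mathcal P_g'$. Taking $a=b=\delta=1$ gives $N_\pi\le CN_{\pi'}^2$. If also $\mathcal Q'\preceq(1+\delta)\mathcal Q$ with $\delta\le1$, then $N_\pi\le C(N_{\pi'}+\delta^2N_{\pi'}^2)$, and the same holds with $\pi,\pi'$ exchanged.

(b) For two classical ADMMs we have $\mathcal Q'=(\sigma'/\sigma)\mathcal Q$, and so
$$N_\pi\le C\max(\sigma/\sigma',\ \sigma'/\sigma)\,N_{\pi'}.$$

(c) In the setting of (a), suppose that $c=0$ and that $f,g$ are indicator functions of subspaces. Then $N_\pi\le CN_{\pi'}$. To see this, carry out the construction above in Case II with $T$ replaced by $1$, for large $n\le N_\pi$. It gives a run with $\|\Delta'^1\|^2_{\pi'}\le Cr_0^2/n$ and $d_{\pi'}(w'^0)\ge r_0/2$. By linearity the differences $\Delta'^j$ form a run, so they obey the same bound. Also $\eta'_j=0$ for every center. By (6), $d_{\pi'}(w'^j)^2\ge d_{\pi'}(w'^0)^2-Cjr_0^2/n$, which proves the claim.

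### 4.2 The lower bound

By Remark 4.1(c), subspace constraints alone cannot give the gap, so we add a small quadratic term. Consider problems depending on $\theta\ge0$, with
$$c=0,\qquad F(u)=\tfrac\theta2\langle u,\Sigma u\rangle,\qquad\mathcal K=\mathcal K_0+\theta\mathcal K_1,\tag{21}$$
where $\Sigma\succeq0$ is block diagonal. The numbers $\sigma,\tau$ are fixed. The proximal operators may depend polynomially on $\theta$, and Assumption 2.1 is to hold for all small $\theta\ge0$.

Let $\widehat{\mathcal Q}$ and $\widehat\Sigma$ be the compressions of $\mathcal Q|_{\theta=0}$ and $\Sigma$ to $\ker\mathcal K_0$. For $p\in\ker\mathcal K_0$, let $\mathcal Lp$ be the orthogonal projection of $\mathcal K_1p$ onto $\ker\mathcal K_0^*$. On $\mathbb V=\ker\mathcal K_0\times\ker\mathcal K_0^*$, consider
$$\widehat{\mathcal Q}\dot p=-\widehat\Sigma p-\mathcal L^*z,\qquad\dot z=s\mathcal Lp,\tag{22}$$
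and write its flow as $e^{-t\mathcal M}$. Along this flow, $\frac d{dt}\|(p,z)\|_\pi^2=-2\langle p,\widehat\Sigma p\rangle$. The flow is therefore nonexpansive, and it tends to zero unless
$$\widehat\Sigma p=0,\qquad i\omega\widehat{\mathcal Q}p=-\mathcal L^*z,\qquad i\omega z=s\mathcal Lp\tag{23}$$
has a nonzero complex solution for some real $\omega$.

**Lemma 4.1.** *For the problems (21), the following statements hold.*

*(a) There is $C_0$, depending only on $\tau$, with this property: if $\|e^{-t\mathcal M}\|_\pi\le1/C_0$, then for all small $\theta>0$ the origin is the only KKT point and $N_\pi\le2t/\theta$.*

*(b) Suppose that the origin is the only KKT point for small $\theta>0$, that $\dim\ker\widehat\Sigma=1$, and that (23) has a nonzero solution with $\omega\neq0$. Then $N_\pi\ge(C\omega^2\theta^2)^{-1}$ for all small $\theta>0$.*

**Proof:** One iteration is a matrix $G(\theta)$, analytic near $\theta=0$. All runs converge at $\theta=0$, so $G(0)^k$ tends to a projection $\Pi$ onto $\mathbb V$. Thus the eigenvalue $1$ of $G(0)$ is semisimple, and the other eigenvalues lie in the open unit disk.

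The spectral projection of an isolated group of eigenvalues is analytic [14, Chapter II]. Hence there are analytic families $E(\theta)$ and $\mathcal M(\theta)$, with $E(0)$ the inclusion of $\mathbb V$, such that
$$G(\theta)E(\theta)=E(\theta)\big(I-\theta\mathcal M(\theta)\big).$$
On the complementary spectral subspace, the powers of $G(\theta)$ decay geometrically, uniformly in small $\theta$.

Start a run at $E(\theta)(p,z)$. Then $\Delta^1=-\theta\mathcal M(0)(p,z)+O(\theta^2)$ and $\widetilde w^1=(p,z)+O(\theta)$. Test the two relations in (5) against $\ker\mathcal K_0$ and $\ker\mathcal K_0^*$, respectively. The terms of order $\theta$ show that $\mathcal M(0)=\mathcal M$.

(a) It follows that $G(\theta)^{\lceil t/\theta\rceil}\to e^{-t\mathcal M}\Pi$ as $\theta\to0$. By Lemma 3.1, $\|\Pi w\|_\pi\le C\|w\|_\pi$ at $\theta=0$, and
$$\|w^1\|_\pi+\sqrt\sigma\|\mathcal Ku^1\|\le C\|w^0\|_\pi.$$
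Since $\mathcal Q+\sigma\mathcal K^*\mathcal K\succ0$ at $\theta=0$, the Euclidean norm of $w^1$ is $O(\|w^0\|_\pi)$, uniformly in small $\theta$. Therefore $\|w^k\|_\pi\le(C/C_0+o(1))\|w^0\|_\pi$ for $k=1+\lceil t/\theta\rceil$. By Lemma 3.1, a bound of the same form holds for all later $k$. A large $C_0$ gives both assertions.

(b) The eigenvalue $-i\omega$ of $\mathcal M$ is semisimple because the flow is bounded. By (23) its eigenspace is one-dimensional, so it is simple. Thus $G(\theta)$ has an eigenvalue $\lambda=1+i\omega\theta+O(\theta^2)$ with an eigenvector $(p,z)+O(\theta)$, where $(p,z)$ solves (23).

Since $\Sigma\succeq0$, we have $\Sigma p=0$. Consequently $\eta_1=O(\theta^3)$ for the runs starting at the real and imaginary parts of this eigenvector. Adding the identities (6) for these two runs gives
$$1-|\lambda|^2\le C|\lambda-1|^2+O(\theta^3)\le C\omega^2\theta^2 .$$
Whenever $|\lambda|^k>\frac12$, one of the two runs has $\|w^k\|_\pi>\frac12\|w^0\|_\pi$. This proves (b). $\Box$

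We shall apply the lemma, in coordinates, to functions that are quadratic on a subspace and $+\infty$ elsewhere. Starting points outside these subspaces are covered as well, since $w^1$ lies in them and the proof of (a) uses only the displayed bound on $w^1$.

The next lemma supplies the damped system. For $0<\delta\le1$, put
$$D=\begin{bmatrix}1&-1\\-1&1\end{bmatrix},\qquad\Lambda_1=\begin{bmatrix}1&-1\\-1&0\end{bmatrix},\qquad\Lambda=I+\delta\Lambda_1,\qquad\mathbf 1=\begin{bmatrix}1\\1\end{bmatrix}.$$
Then $\Lambda\succ0$, $\ker D=\mathbb R\mathbf 1$ and $\Lambda\mathbf 1=(1,1-\delta)^T$.

**Lemma 4.2.** *For every $\epsilon>0$ there is $L>0$ such that, for all $\delta\in(0,1]$, the flow of*
$$\dot p=-\delta Dp-\Lambda^{1/2}q,\qquad\dot q=\Lambda^{1/2}p$$
*has Euclidean norm at most $\epsilon$ at time $L/\delta$.*

**Proof:** The flow is nonexpansive. As in (23), an imaginary eigenvalue would make $\mathbf 1$ an eigenvector of $\Lambda$, which it is not. By compactness, the claim holds on each interval $[\delta_1,1]$ with $\delta_1>0$.

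For small $\delta$, the vector $\phi=p+iq$ satisfies
$$\dot\phi=i\phi+\tfrac\delta2\big(i\Lambda_1\phi-D\phi-D\bar\phi\big)+O(\delta^2\|\phi\|).$$
In the variation of constants formula, the first-order contribution of $\bar\phi$ integrates to zero over one period. The flow at time $2\pi$ is therefore $I-\pi\delta(D-i\Lambda_1)+O(\delta^2)$, where $\pi$ now denotes the number.

Both eigenvalues of $D-i\Lambda_1$ have positive real part, since otherwise $\mathbf 1$ would be an eigenvector of $\Lambda_1$. As $\delta\to0$, the $\lceil t/\delta\rceil$-th power of the period map tends to $\exp(-\pi t(D-i\Lambda_1))$. For large $t$ this limit has norm less than $\epsilon$, which proves the claim for small $\delta$. $\Box$

**Theorem 4.2.** *Fix $\mathcal A,\mathcal B$ with $\dim(\operatorname{Range}\mathcal A^*\cap\operatorname{Range}\mathcal B^*)\ge4$, and two parameter sets as in Assumption 2.1. Let $a$ and $\bar a$ be the minimum and maximum of $\|u\|^2_{\mathcal Q'}/\|u\|^2_{\mathcal Q}$ on $\ker\mathcal K\setminus\{0\}$. Suppose that $\delta=1-a/\bar a>0$. Then there is a sequence of problems (1), with $f$ and $g$ convex quadratic on subspaces, along which both halving times are finite and tend to infinity, and*
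$$N_\pi\ge C^{-1}\delta^2\gamma^2N_{\pi'}^2 .$$
*For these problems the local and global halving times coincide.*

**Proof:** The map $J(x,y)=\mathcal A^*x$ sends $\ker\mathcal K$ onto $\mathbb S=\operatorname{Range}\mathcal A^*\cap\operatorname{Range}\mathcal B^*$. So the planes in $\ker\mathcal K$ on which $J$ is injective are dense. Choose one close to the span of two generalized eigenvectors for $a$ and $\bar a$. Its extreme ratios change $a$ and $\delta$ by factors of at most $2$, and we use the same letters for the new values.

Parametrize the plane linearly by $(x(p),y(p))$, $p\in\mathbb R^2$, so that the two forms become
$$\widehat{\mathcal Q}'=I,\qquad\widehat{\mathcal Q}=a^{-1}\operatorname{Diag}(1,1-\delta).$$
Write $Jp=\mathcal A^*x(p)=-\mathcal B^*y(p)$ and $\mathbb Z_0=J\mathbb R^2$. Choose a plane $\mathbb Z_1\subset\mathbb S$ orthogonal to $\mathbb Z_0$, and identify it isometrically with $\mathbb R^2$. Let $\mathcal L=(\Lambda/s')^{1/2}$, and choose a linear map $y_1$ with $\mathcal B^*y_1(p)=\mathcal Lp\in\mathbb Z_1$.

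Set $c=0$ and
$$f(x(p))=\tfrac{\theta\delta}2\langle p,Dp\rangle,\qquad g\big(y(\tilde p)+\theta y_1(\tilde p)\big)=0\qquad(p,\tilde p\in\mathbb R^2),$$
with both functions equal to $+\infty$ elsewhere. In these coordinates the constraint operator is
$$(p,\tilde p)\mapsto J(p-\tilde p)+\theta\mathcal L\tilde p .$$
For $\theta>0$ it is a bijection onto $\mathbb Z_0\oplus\mathbb Z_1$. The component of $z$ orthogonal to this space is constant, does not affect the other variables, and is unrestricted in $Z^*$, so we discard it. What remains has the form (21), with a unique KKT point, $\widehat\Sigma=\delta D$ and the above $\mathcal L$.

For $\pi'$, the substitution $q=z/\sqrt{s'}$ turns (22) into the system of Lemma 4.2, and turns $\|\cdot\|_{\pi'}$ into the Euclidean norm. Lemma 4.1(a) gives
$$N_{\pi'}\le C/(\delta\theta).$$

For $\pi$, we have $s\mathcal L^2\mathbf 1=b\Lambda\mathbf 1=ab\,\widehat{\mathcal Q}\mathbf 1$. So (23) has a solution with $p=\mathbf 1$ and $\omega^2=ab$. Lemma 4.1(b) gives
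$$N_\pi\ge\gamma^2/(C\theta^2).$$

These two bounds prove the inequality. Theorem 4.1 shows that $N_\pi$ is finite and that $N_{\pi'}\to\infty$ as $\theta\to0$. By homogeneity, the halving times do not depend on $r$. $\Box$

**Remark 4.2.** (a) The roles of $\pi$ and $\pi'$ can be exchanged, so neither of two nonproportional choices dominates the other. For example, suppose that $\mathcal A^*$ is bijective and that $\mathcal B^*$ is injective, has rank at least four, and is not a multiple of an isometry. Then the classical ADMM can be quadratically slower than any prescribed linearization $\mathcal P'_g=tI-\sigma\mathcal{BB}^*\succeq0$.

(b) The gap does not come from measuring distance in two different seminorms. In the proof, the iteration matrix of $\pi$ has spectral radius $1-O(\theta^2)$, while that of $\pi'$ has spectral radius $1-\Omega(\theta)$.

If only the exponent is of interest, a smaller system suffices. Let $\widehat\Sigma=\operatorname{Diag}(0,1)$, and let $\mathcal L$ be a row vector with nonzero first entry. Then (23) forces $p$ to be a multiple of $e_1$, and so
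$$\text{(23) has a nonzero solution}\iff\widehat{\mathcal Q}e_1\text{ is parallel to }\mathcal L^*.\tag{24}$$
Any such solution has $\omega\neq0$.

**Proposition 4.1.** *Consider the problem in $\mathbb R^3\times\mathbb R^3$*
$$\min\big\{\tfrac\theta2x_2^2\ :\ x_3=0,\ \ y_3=\theta y_1,\ \ x-y=0\big\},$$
*where the first two constraints are included in $f$ and $g$. For each $\tau\in(0,\frac{\sqrt5+1}2)$ and all small $\theta>0$, the classical ADMM has $N_\pi\ge1/(C\theta^2)$ for every $\sigma>0$. Every fixed parameter set with $(\mathcal P'_f+\mathcal P'_g)_{12}\ne0$ has $N_{\pi'}=O(1/\theta)$.*

**Proof:** Here $\mathcal L=(-1,0)$, and $\widehat{\mathcal Q}'$ is the leading $2\times2$ block of $\sigma'I+\mathcal P_f'+\mathcal P_g'$. The last assertion follows from (24) and Lemma 4.1(a).

For the classical ADMM, the second coordinates decouple. Deleting them leaves a feasibility problem for two lines, to which Lemma 4.1(b) applies with $\omega^2=\tau$. Its halving time does not depend on $\sigma$, as the substitution $z\mapsto z/\sigma$ shows. $\Box$

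On this family, almost every fixed proximal term is thus quadratically faster than none, however the penalty of the classical method is chosen.

## 5 Applications to doubly nonnegative SDPs

In the formulation of [17], a DNNSDP without inequality constraints is
$$\min\{\langle\widehat C,X\rangle\ :\ \mathcal A_EX=b_E,\ X\succeq0,\ X\ge M\},$$
where the last inequality is entrywise and $\mathcal A_E$ is surjective. Its dual is
$$\min\{-\langle M,Z\rangle-\langle b_E,y_E\rangle\ :\ Z+\mathcal A_E^*y_E+S=\widehat C,\ Z\ge0,\ S\succeq0\}.\tag{25}$$
Algorithm 5.1 of [17] treats $(Z,y_E)$ as one block and $S$ as the other, with multiplier $X$. It adds the proximal term $\frac\varepsilon2\|Z-Z^k\|^2$, where $\varepsilon>0$ is meant to be small. With exact subproblem solutions it is an instance of (2), and
$$\|u\|_{\mathcal Q}^2=\varepsilon\|Z\|^2+\sigma\|S\|^2 .$$

**Theorem 5.1.** *Consider this algorithm with exact subproblem solutions and two fixed parameter sets $(\sigma,\tau,\varepsilon)$ and $(\sigma',\tau',\varepsilon')$, with step-sizes in $(0,\frac{\sqrt5+1}2)$.*

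*(a) If $\varepsilon/\sigma=\varepsilon'/\sigma'$, then $N^{\rm loc}_\pi\le C\max(\sigma/\sigma',\sigma'/\sigma)N^{\rm loc}_{\pi'}$ on every DNNSDP with a KKT point.*

*(b) Otherwise, for all small $\theta>0$ there is a DNNSDP of order three, with three equality constraints, primal and dual Slater points, and a unique strictly complementary KKT point, such that*
$$N_\pi^{\rm loc}=\Omega(\theta^{-2}),\qquad N_{\pi'}^{\rm loc}=O(\theta^{-1}).$$
*In particular, this applies when $\sigma=\sigma'$, $\tau=\tau'$ and $\varepsilon<\varepsilon'$.*

**Proof:** Part (a) is the whole-space case of Theorem 4.1 with $\delta=0$.

For (b), use the orthonormal matrices $E_{ii}=e_ie_i^T$ and $E_{ij}=(e_ie_j^T+e_je_i^T)/\sqrt2$ for $i<j$. Let $\mathcal A_EX=(\langle A_i,X\rangle)_{i=1}^3$, where
$$A_1=E_{22}+E_{13}+\theta(\sigma+\varepsilon)E_{33},\qquad A_2=E_{12}+E_{13}+\theta\varepsilon E_{33},\qquad A_3=E_{11}.$$
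Let $M_{13}=M_{31}=0$, and let all other entries of $M$ be $-1$. Put
$$X^*=\operatorname{Diag}(\theta,0,1),\quad S^*=E_{22},\quad Z^*=E_{13},\quad y_E^*=0,\quad\widehat C=Z^*+S^*,\quad b_E=\mathcal A_EX^*.$$
This is a KKT point, and it is strictly complementary for both cones.

For small $t>0$, the matrix
$$X^*+t\big(\theta(\sigma+\varepsilon)E_{22}+\theta\varepsilon E_{12}-E_{33}\big)$$
is feasible and positive definite. A dual feasible point with $S\succ0$ is
$$y_E=-(1,0,1),\qquad Z=2E_{13},\qquad S=\operatorname{Diag}(1,2,\theta(\sigma+\varepsilon)).$$

We now linearize the iteration at the KKT point. The first subproblem is a strongly convex quadratic program whose solution is strictly complementary. Near the KKT point its solution is therefore affine in the data, with $Z\in\mathbb RE_{13}$.

The second subproblem projects a matrix near $\operatorname{Diag}(-\theta/\sigma,1,-1/\sigma)$ onto the semidefinite cone. The projection is differentiable there, and its derivative multiplies each entry by the corresponding divided difference of $t\mapsto\max(t,0)$ [4, Theorem V.3.3]. The factors are $1$ for $E_{22}$, $\sigma/(\sigma+\theta)$ for $E_{12}$, $\sigma/(\sigma+1)$ for $E_{23}$, and $0$ otherwise.

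In the linearized iteration, the $E_{23}$ components decouple. They decay with ratio $|1-\tau\sigma/(\sigma+1)|<1$, independently of $\theta$. The remaining components follow (2) for the problem
$$\min\big\{\tfrac\theta2p_2^2\ :\ (tE_{13}+\mathcal A_E^*y_E)+(p_1E_{22}+p_2E_{12})=0\big\},$$
with blocks $(t,y_E)$ and $p$. This problem has the form (21), and it is the same for both parameter sets.

The kernel of $\mathcal K_0$ is given by $y_E=-(p_1,p_2,0)$ and $t=p_1+p_2$, and $\ker\mathcal K_0^*=\mathbb RE_{33}$. Hence
$$\widehat\Sigma=\operatorname{Diag}(0,1),\qquad\mathcal L=-(\sigma+\varepsilon,\ \varepsilon),\qquad\widehat{\mathcal Q}=\sigma I+\varepsilon\mathbf 1\mathbf 1^T,\qquad\widehat{\mathcal Q}'=\sigma'I+\varepsilon'\mathbf 1\mathbf 1^T.$$
Thus $\widehat{\mathcal Q}e_1$ is parallel to $\mathcal L^*$, while $\widehat{\mathcal Q}'e_1$ is not. By (24) and Lemma 4.1, the linearized iterations have halving times $\Omega(\theta^{-2})$ and $O(\theta^{-1})$, respectively.

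The second bound shows that the derivative for $\pi'$ has spectral radius less than one. So the KKT point is isolated, and it is unique because the KKT set is convex.

Finally, the iteration depends only on $(Z,S,X)$, and both seminorms are norms in these variables. For fixed $\theta$ and $k$, the $k$-th iterate differs from its linearization by $o(r)$ as the initial distance $r$ tends to zero. This transfers the lower bound to $N_\pi^{\rm loc}$. It also shows that $\pi'$ locally reduces the distance by any prescribed constant factor in $O(\theta^{-1})$ steps. By (8), later steps increase the distance by at most a factor $C$. Hence $N^{\rm loc}_{\pi'}=O(\theta^{-1})$. $\Box$

## 6 Conclusion

We compared exact ADMMs with positive semidefinite proximal terms and step-sizes in $(0,\frac{\sqrt5+1}2)$, problem by problem. If their forms on the kernel of the constraint are proportional, their halving times agree up to a factor independent of the objective. Otherwise, under the dimension condition of Theorem 4.2, either method can need on the order of the square of the other's iterations, and never more. The same alternative holds locally for the three-block DNNSDP algorithm of [17] with exact subproblem solutions.

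Our examples are ill-conditioned and specially aligned, so they are compatible with the good performance of small proximal terms on test sets. They show that this performance cannot become a general guarantee. Indefinite proximal terms, inexact subproblem solutions and adaptive penalties are not covered by Theorem 4.1 and remain to be studied.
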